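# Random Restructuring Makes the Circuit Wasserstein Distance a Logarithmic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Circuit Wasserstein distance is a tractable upper bound on the Wasserstein distance. Its value depends on the circuits chosen to represent the two distributions, and we ask how accurate a good choice can make it. We answer this for Markov chains of length $n$ under Hamming cost and circuits built by conditioning. The usual left-to-right circuit can overestimate by a factor of $n$. A randomly shifted balanced circuit overestimates by at most $6\lceil\log_2 n\rceil$ in expectation, with no assumption of mixing, positivity or homogeneity. If each sum node may condition on $b\ge2$ variables, the optimal factor is $\Theta(\log n/\log b)$. To our knowledge, this is the first polynomial-time polylogarithmic approximation of the Wasserstein distance between arbitrary Markov chains. We also show that this metric embeds into $\ell_1$ with optimal distortion $\Theta(\log n)$, and that bandwidth determines which tree models admit similar guarantees. Lastly, maximum likelihood on the same circuits fits any dataset, in Wasserstein distance, within an expected factor $O(\log n)$ of the best Markov chain.

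## 1 Introduction

Under Hamming cost, the Wasserstein distance is the least expected number of coordinates that must be changed to turn a sample of one distribution into a sample of another. Its per-coordinate version is the $\bar d$-distance of ergodic theory [Ornstein, 1973].

The distance is defined by a linear program of exponential size, and it is difficult even for Markov chains, whose optimal couplings need not be Markov [Ellis, 1976]. A common response is to optimize only over couplings that proceed forward in time [Moulos, 2021; O'Connor et al., 2022]. Convex relaxations give lower bounds, with error guarantees for sparse Gaussian models and for perturbations of product measures [Khoo and Tang, 2025]. Relative approximation schemes exist for the total variation distance, both between Markov chains [Feng et al., 2024] and between structured circuits [Bhattacharyya et al., 2026]. However, total variation determines the Wasserstein distance only up to a factor of $n$.

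Ciotinga and Choi [2025] introduced the Circuit Wasserstein distance $\mathsf{CW}$, which optimizes over couplings that follow the structure of two compatible probabilistic circuits (PCs). They proved that it is a tractable upper bound and observed that it correlates well with the true distance. They gave no bound on the ratio between the two.

Their construction leaves a degree of freedom unexplored: one distribution has many circuits, and $\mathsf{CW}$ changes with the circuit. This paper asks *whether the circuit structure can be chosen, without looking at the parameters, so that $\mathsf{CW}$ is provably close to the Wasserstein distance.* We (i) determine the best ratio attainable by conditioning for Markov chains, and derive an explicit approximate formula for the distance (Section 3), and (ii) obtain a closed-form learner with a Wasserstein guarantee (Section 4). Complete proofs are in Appendix A.

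## 2 Preliminaries

We consider $n\ge2$ variables indexed by $[n]$, each taking at most $q$ values. For $K\subseteq[n]$, we write $X_K$ for the variables in $K$ and $P_K$ for their marginal under $P$.

**Wasserstein Distance and Total Variation.** Let $d$ be the Hamming distance, and let
$$\mathsf W(P,Q)=\min_\gamma\ \mathbb E_\gamma\, d(X,Y),$$
where $\gamma$ ranges over couplings of $P$ and $Q$. For Boolean variables $d(x,y)=\|x-y\|_p^p$, so $\mathsf W=\mathsf W_p^p$ for every finite $p\ge1$.

When $P$ and $Q$ are clear from context, we write $\delta_K=\mathrm{TV}(P_K,Q_K)$, fix an optimal coupling $\gamma^*$, and set $e_i=\gamma^*(X_i\ne Y_i)$. Then
$$\sum_i e_i=\mathsf W(P,Q),\qquad \delta_K\le\gamma^*(X_K\neq Y_K)\le\sum_{i\in K}e_i. \tag{1}$$

**Probabilistic Circuits.** A PC builds a distribution from univariate input nodes using mixtures (sum nodes) and products over disjoint scopes (product nodes). Two PCs are *compatible* if product nodes with equal scope split that scope in the same way. For compatible PCs, Ciotinga and Choi [2025] compute $\mathsf{CW}$ recursively:

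- For two input nodes, it is $\mathsf W$.
- For two product nodes, it is the sum over corresponding children.
- For two sum nodes, it is $\min_\pi\sum_{a,a'}\pi_{a,a'}\mathsf{CW}(a,a')$, where $a,a'$ range over their children and $\pi$ couples their weights.

Any feasible choice of the $\pi$'s defines a *coupling circuit*, which is an exact coupling of the two distributions. The value $\mathsf{CW}$ is the least cost of a coupling circuit, so $\mathsf{CW}\ge\mathsf W$.

**Markov Random Fields.** Let $G$ be a connected graph on $[n]$. A Markov random field (MRF) on $G$ is a distribution that factors into nonnegative functions on the cliques of $G$. The boundary $\partial S$ of a set $S$ consists of the vertices outside $S$ with a neighbor in $S$. In an MRF, $X_S$ is independent of the remaining variables given $X_{\partial S}$.

Markov chains, homogeneous or not, are the MRFs on the path. The graph has *bandwidth* at most $w$ if its vertices can be numbered so that $|i-i'|\le w$ on every edge. We assume that such a numbering is given.

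## 3 Accuracy of the Circuit Wasserstein Distance

We compile distributions into circuits by recursive conditioning [Darwiche, 2001].

**Definition 1 (Scheme).** A *scheme* $\tau$ for $G$ is a rooted tree of vertex sets, called *cells*, with root $[n]$. Each cell $S$ has a nonempty *block* $B_S\subseteq S$, and its children are the connected components of $G[S\setminus B_S]$. The *block size* of $\tau$ is $\max_S|B_S|$. We write $K_S=\partial S\cup B_S$.

The blocks partition $[n]$. Every child $S'$ of $S$ satisfies $\partial S'\subseteq K_S$, so the boundary of a cell lies in the blocks of its strict ancestors.

**Definition 2 (Conditioning circuit).** For any distribution $R$, the PC $R^\tau$ has one sum node for each cell $S$ and each value $u$ of $X_{\partial S}$ with positive probability:
$$R^\tau_{S,u}(x_S)=\sum_z R(X_{B_S}=z\mid X_{\partial S}=u)\prod_{i\in B_S}\mathbb 1[x_i=z_i]\prod_{S'\text{ child of }S}R^\tau_{S',\,(u,z)_{\partial S'}}(x_{S'}).$$
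Terms of weight zero are omitted. We write $\mathsf{CW}^\tau(P,Q)=\mathsf{CW}(P^\tau,Q^\tau)$.

Circuits built from the same scheme are compatible. If $R$ is an MRF on $G$, then $R^\tau$ represents $R$ exactly (Appendix A.1). Every scheme therefore gives an upper bound on the Wasserstein distance between MRFs. However, no fixed scheme with small blocks gives a good one.

**Proposition 1.** *For every scheme $\tau$ for the path with block size at most $b<n$, there are distinct Boolean Markov chains with $\mathsf{CW}^\tau(P,Q)\ge\frac{n+1}{b+1}\mathsf W(P,Q)$.*

The left-to-right circuit has $b=1$, so it can lose a factor of $n$. The reason is that a variable near the root can reveal a bit in one chain before the other chain has drawn it. The coupling then fails on every variable that copies this bit (Appendix A.4).

### 3.1 Shifted Grids: A Logarithmic Guarantee

The remedy is to make every variable unlikely to lie near the root.

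**Definition 3 (Shifted grid).** Let $G$ have bandwidth at most $w$, let $b\ge2$ be an integer, and let $L=\lceil\log_b n\rceil$. Draw a shift $s$ uniformly from $\{0,\dots,b^{L-1}-1\}$. The *level* $\ell(i)$ of vertex $i$ is the largest $j\in\{0,\dots,L-1\}$ with $\lceil i/w\rceil\equiv s\pmod{b^j}$. In the scheme $\tau_s$, the block of each cell consists of its vertices of highest level.

This scheme has block size at most $bw$, and its circuits have size $O(nq^{(b+1)w})$. For a Markov chain with $b=2$, it repeatedly samples the midpoint of an interval given the endpoints, using a circuit of size $O(nq^3)$.

**Theorem 1.** *For arbitrary distributions $P$ and $Q$,*
$$\mathbb E_s\,\mathsf{CW}^{\tau_s}(P,Q)\le 6wL\cdot\mathsf W(P,Q).$$
*In particular, if $P$ and $Q$ are MRFs on $G$, then*
$$\mathsf W(P,Q)\le\min_s\mathsf{CW}^{\tau_s}(P,Q)\le 6w\lceil\log_b n\rceil\cdot\mathsf W(P,Q).$$

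The proof converts $\gamma^*$ into feasible weights at each sum node. The conversion at a cell $S$ costs $O(|S|)$ times the probability that $\gamma^*$ disagrees on $\partial S$. Every cell is compared with the same unconditioned $\gamma^*$, so these losses add across levels and do not compound. The random shift then makes each level cost $O(w)\cdot\mathsf W$. See Appendices A.2 and A.3.

There are fewer than $n$ shifts, and the circuit weights come from standard inference. Running the algorithm of Ciotinga and Choi [2025] on every shift gives the following.

**Corollary 1.** *Given two Markov chains, a deterministic algorithm running in time polynomial in the input size and $q^b$ returns an exact coupling, as a PC, of cost at most $6\lceil\log_b n\rceil\cdot\mathsf W(P,Q)$.*

Polynomial time thus achieves the factor $O(\log n)$ for all alphabets, and $O(\log n/\log\log n)$ for any fixed alphabet. The guarantee is relative, so it remains informative when the distance is exponentially small.

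### 3.2 Limits of Restructuring

Theorem 1 is optimal for chains up to a constant, even if the scheme is chosen after seeing the parameters. For other trees the obstruction is the *local density*
$$D(G)=\max_{v,\ r\ge1}\frac{|\{v':\mathrm{dist}_G(v,v')\le r\}|}{2r+1}.$$

**Theorem 2.**

*(a) There are distinct Markov chains $P,Q$ with $q=O(n^2)$ such that, for every $b$ and every scheme $\tau$ of block size at most $b$,*
$$\mathsf{CW}^\tau(P,Q)\ge\tfrac18\log_{b+1}n\cdot\mathsf W(P,Q).$$

*(b) On every tree $G$ there are distinct MRFs $P,Q$ with $q=2^{O(n)}$ such that, for every $b$ and every scheme $\tau$ of block size at most $b$,*
$$\mathsf{CW}^\tau(P,Q)\ge\frac{D(G)}{64b}\cdot\mathsf W(P,Q).$$

Both constructions place the defect of Proposition 1 at a random vertex and at all length scales at once (Appendix A.4).

Feige [2000] proved that every connected $n$-vertex graph has bandwidth $O(D(G)\log^c n)$ for an absolute constant $c$. With Theorems 1 and 2(b), this gives a dichotomy. *A family of trees admits a polylogarithmic ratio with polylogarithmic block size, uniformly over alphabets, if and only if it has polylogarithmic bandwidth.* Small treewidth suffices for a small circuit, but it does not suffice for an accurate one.

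### 3.3 An Approximate Formula for $\mathsf W$

From now on $G$ is the path, $w=1$, $b=2$ and $L=\lceil\log_2n\rceil$. If only the distance is needed, the linear programs can be avoided. Define
$$N(i,j)=\{i-2^j,\,i,\,i+2^j\}\cap[n],\qquad \Phi(P,Q)=\sum_{j=0}^{L-1}\sum_{i=1}^n\delta_{N(i,j)}.$$

**Theorem 3.** *For arbitrary distributions,*
$$\mathbb E_s\,\mathsf{CW}^{\tau_s}(P,Q)\le4\Phi(P,Q)\le12L\cdot\mathsf W(P,Q).$$
*For Markov chains, therefore, $\Phi/(3L)\le\mathsf W\le4\Phi$.*

For Markov chains, $\Phi$ takes $O(nq^3\log n)$ arithmetic operations, since all $2^j$-step transition matrices can be obtained by doubling.

Moreover, $2\Phi$ is the $\ell_1$ distance between two vectors of marginals. Hence $(\text{Markov chains},\mathsf W)$ embeds into $\ell_1$ with distortion at most $12L$. By contrast, the space of all distributions on $\{0,1\}^n$ requires distortion $\Omega(n)$ [Khot and Naor, 2006]. No other embedding improves on ours by more than a constant factor.

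**Theorem 4.** *Let $n$ be a power of two and $q=n$. Every embedding of the Markov chains, with metric $\mathsf W$, into $\ell_1$ has distortion at least $\frac14\log_2n$.*

Theorems 3 and 4 are proved in Appendices A.3 and A.5. The method also covers some circuits with latent variables, as well as stationary chains (Appendix A.6).

**Corollary 2 (Hidden Markov models).** *Let $P,Q$ be hidden Markov models with arbitrary hidden chains and shared emission matrices $O_i$. Suppose that $\|v\|_1\le\kappa\|O_iv\|_1$ for all $i$ and $v$. Compile the hidden chains with $\tau_s$, and replace each indicator by the corresponding emission distribution. The resulting circuits represent $P$ and $Q$, and*
$$\mathsf W(P,Q)\le\mathbb E_s\,\mathsf{CW}\le12\kappa^3L\cdot\mathsf W(P,Q).$$

Some condition on the emissions is necessary. A fair coin is a mixture of two point masses and also a mixture of two fair coins, and these two circuits have $\mathsf W=0$ but $\mathsf{CW}=1/2$.

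**Corollary 3 (Ornstein's distance).** *Let $P,Q$ be stationary Markov chains, and set $\bar d=\lim_n\mathsf W(P_{[n]},Q_{[n]})/n$ and $\Delta_j=\delta_{\{0,2^j,2^{j+1}\}}$. Suppose $k\ge1$ and any two rows of the $2^k$-step transition matrix of $Q$ are within total variation $1/2$. Then*
$$\tfrac13\max_{0\le j<k}\Delta_j\ \le\ \bar d\ \le\ 10\sum_{j=0}^{k-1}\Delta_j.$$

Repeated squaring thus determines $\bar d$ within a factor $30k$, which is logarithmic in the mixing time of $Q$.

### 3.4 Relation to Other Couplings and to Property Testing

On the left-to-right circuit, $\mathsf{CW}$ is a bicausal transport cost as studied by Moulos [2021]. Midpoint couplings go back to Komlós et al. [1975], and randomly shifted grids are a standard tool for low-dimensional transport [Indyk and Thaper, 2003]. Our grid partitions the coordinates rather than the sample space. Random pivots have also been used to stabilize dynamic programs [Kumabe and Yoshida, 2022]. Zhang et al. [2025] restructure PCs in order to multiply them or reduce their depth.

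The closest antecedent is in property testing. Extending the monotonicity test of Ergün et al. [2000], Ben-Eliezer [2019] uses nested grids to test any local property of a string with $O(\log n)$ queries. That argument repairs a single string between fixed boundary values. Theorem 3 is an analogue for distributions, where the repair must produce a prescribed law exactly.

Ding et al. [2021] bound Wasserstein distances between Bayesian networks by sums of local distances, with a factor proportional to the diameter of the space. Marginals at dyadic lags are what reduce our loss to a logarithm. They also give a guarantee for the marginal relaxation of Khoo and Tang [2025]: if it includes all pairs at dyadic lags, its value is at least $\mathsf W/(20L)$ for any two Markov chains (Appendix A.6).

## 4 Parameter Learning with a Wasserstein Guarantee

Ciotinga and Choi [2025] also seek parameters that minimize the Wasserstein distance to a dataset, using an iterative method that may stop at a local minimum. On shifted grids, counting already gives a global guarantee. If $R$ is an empirical distribution, the weights of $R^\tau$ are conditional frequencies, which are the maximum-likelihood parameters of that structure.

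**Theorem 5.** *For every distribution $R$,*
$$\mathbb E_s\,\mathsf W(R^{\tau_s},R)\le(6L+1)\inf_{P\text{ Markov chain}}\mathsf W(P,R).$$
*Now draw $M$ independent samples from a Markov chain $P$. Let an adversary who sees the samples, but not $s$, alter at most an $\eta$ fraction of their $Mn$ entries. The resulting empirical distribution $R$ satisfies*
$$\tfrac1n\,\mathbb E\,\mathsf W(R^{\tau_s},P)\le12L\eta+2L\sqrt{q^3/M}.$$

The proof (Appendix A.7) uses the fact that Theorems 1 and 3 hold for arbitrary distributions. The learned circuit need not itself be a Markov chain, and the adversary may touch every sample.

The structure matters here as well. Let $n=2m+1$, and let the data consist of $0^n$ and $1^m01^m$. The chain that is uniform on $\{0^n,1^n\}$ is at distance $1/2$ from the data. The left-to-right maximum-likelihood circuit makes the two halves independent, so its distance is at least $m/2$.

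## 5 Conclusion

This paper studied how the accuracy of the Circuit Wasserstein distance depends on circuit structure. For Markov chains and bounded block size, every fixed scheme loses a linear factor. A random scheme loses only a logarithmic factor, and no scheme does better in the worst case. The same construction gives an $\ell_1$ embedding of optimal order and a closed-form Wasserstein learner.

Our lower bounds concern conditioning circuits and $\ell_1$ embeddings, and the logarithmic ones use growing alphabets. They leave open a constant ratio for each fixed alphabet, as well as a constant-factor algorithm of another kind. We also leave open latent-variable models whose input distributions differ.

## A Proofs

### A.1 Basic Properties of Conditioning Circuits

To sample from $R^\tau$, visit the cells with parents before children, and draw $X_{B_S}$ from $R(\cdot\mid X_{\partial S})$.

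**Lemma 1.** *The distributions $R^\tau$ and $R$ have the same marginal on every $K_S$. If $R$ is an MRF on $G$, then $R^\tau=R$, and $R^\tau_{S,u}$ is the conditional law of $X_S$ given $X_{\partial S}=u$.*

*Proof.* If $X_{\partial S}$ has law $R_{\partial S}$, then $X_{K_S}$ has law $R_{K_S}$. The root has empty boundary, and $\partial S'\subseteq K_S$ for each child $S'$. The first claim follows by induction.

The blocks visited before $B_S$ lie outside $S$ and cover $\partial S$. For an MRF, conditioning $X_{B_S}$ on all of them is therefore the same as conditioning on $X_{\partial S}$. The chain rule gives $R^\tau=R$. Finally, given $X_{\partial S}=u$, the sampler draws $X_S$ from $R^\tau_{S,u}$. ∎

A coupling circuit of $P^\tau$ and $Q^\tau$ has a similar description. For each cell $S$ and pair of boundary values $(u,u')$, it specifies a coupling $\pi_{S,u,u'}$ of the two conditional laws of the block. It then samples the blocks of $X$ and $Y$ jointly from the top down. Each step has the correct $X$-marginal given the entire past, which yields:

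$(\ast)$ *Given the values of both $X$ and $Y$ on the blocks of all strict ancestors of $S$, the law of $X_S$ is $P^\tau_{S,X_{\partial S}}$.*

### A.2 Converting a Coupling into a Coupling Circuit

Let $A_S$ be the event $\{X_{\partial S}=Y_{\partial S}\}$, and define
$$h_S=d(X_{B_S},Y_{B_S})+\sum_{S'\text{ child of }S}|S'|\,\mathbb 1[A_{S'}^c].$$
This is a function of $(X_{K_S},Y_{K_S})$. It lies in $[0,|S|]$ and vanishes when $X_{K_S}=Y_{K_S}$.

Every child satisfies $d(X_{S'},Y_{S'})\le|S'|\mathbb 1[A^c_{S'}]+\mathbb 1[A_{S'}]\,d(X_{S'},Y_{S'})$. Induction from the leaves gives
$$\mathbb 1[A_S]\,d(X_S,Y_S)\le\sum_{\text{cells }S''\subseteq S}\mathbb 1[A_{S''}]\,h_{S''}. \tag{2}$$

**Lemma 2.** *Let $P,Q$ be arbitrary distributions, $S$ a cell, and $\gamma$ a coupling of $P_{K_S}$ and $Q_{K_S}$. The weights $\pi_{S,u,u}$ can be chosen so that every coupling circuit $C$ using them satisfies*
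$$\mathbb E_C\big[\mathbb 1[A_S]h_S\big]\le\mathbb E_\gamma\big[\mathbb 1[A_S]h_S\big]+2|S|\,\gamma(A_S^c).$$

*Proof.* Let $\alpha(u)$ and $\beta(u)$ be the minimum and maximum of $P_{\partial S}(u)$ and $Q_{\partial S}(u)$. Let $g(u)=\gamma(X_{\partial S}=Y_{\partial S}=u)$. For $\alpha(u)>0$, define
$$\sigma_u(z,z')=\frac{\gamma\big(X_{K_S}=(u,z),\ Y_{K_S}=(u,z')\big)}{\beta(u)}.$$
Its row sums are at most $P(z\mid u)$, its column sums are at most $Q(z'\mid u)$, and its total mass is $g(u)/\beta(u)$. The row deficits and the column deficits both sum to $1-g(u)/\beta(u)$. Adding any nonnegative matrix with these deficits as its marginals gives a feasible $\pi_{S,u,u}$.

By Lemma 1, $C(X_{\partial S}=Y_{\partial S}=u)\le\alpha(u)$, whatever weights are used elsewhere. Hence
$$
\begin{aligned}
\mathbb E_C\big[\mathbb 1[A_S]h_S\big]
&\le\sum_{u:\,\alpha(u)>0}\alpha(u)\Big[\sum_{z,z'}\sigma_u(z,z')\,h_S\big((u,z),(u,z')\big)+|S|\Big(1-\frac{g(u)}{\beta(u)}\Big)\Big]\\
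&\le\mathbb E_\gamma\big[\mathbb 1[A_S]h_S\big]+|S|\sum_u\big(\beta(u)-g(u)\big),
\end{aligned}
$$
where the second line uses $\alpha\le\beta$. Finally,
$$\beta(u)-g(u)\le\big(P_{\partial S}(u)-g(u)\big)+\big(Q_{\partial S}(u)-g(u)\big),$$
and the right side sums over $u$ to $2\gamma(A_S^c)$. ∎

The weights of different cells can be chosen independently. We apply Lemma 2 at every cell and use (2) at the root, in two ways.

First, take each $\gamma$ to be a marginal of $\gamma^*$. Since $\sum_S\mathbb E_{\gamma^*}h_S=\mathsf W+\sum_S|S|\gamma^*(A_S^c)$, inequality (1) gives
$$\mathsf{CW}^\tau(P,Q)\le\mathsf W(P,Q)+3\sum_S|S|\sum_{i\in\partial S}e_i. \tag{3}$$

Second, take each $\gamma$ to be a maximal coupling, so that $\gamma(X_{K_S}\ne Y_{K_S})=\delta_{K_S}$. The quantity $\mathbb 1[A_S]h_S+2|S|\mathbb 1[A_S^c]$ is at most $2|S|$ and vanishes when $X_{K_S}=Y_{K_S}$. Therefore
$$\mathbb E_C\big[\mathbb 1[A_S]h_S\big]\le2|S|\delta_{K_S},\qquad \mathsf{CW}^\tau(P,Q)\le2\sum_S|S|\delta_{K_S}. \tag{4}$$

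### A.3 Proofs of the Upper Bounds

*Proof of Theorem 1.* Call the vertices with a common value of $\lceil i/w\rceil$ a *group*. No edge jumps over a group. The level of a cell is the level of its block. Levels strictly decrease from parent to child. Thus cells of equal level are disjoint, and every boundary vertex of a cell has higher level than the cell.

Only the root can have level $L-1$. It then has empty boundary and a block of at most $b$ groups, because $n\le b^L$.

For $j\le L-2$, the groups of level greater than $j$ recur with period $b^{j+1}$. They cut $[n]$ into gaps of fewer than $wb^{j+1}$ vertices. A cell of level $j$ is connected, so it lies in one gap. Its block meets at most $b-1$ groups and its boundary meets at most two. This verifies the size bounds stated after Definition 3.

A vertex of level greater than $j$ has neighbors in at most two of these gaps. The level-$j$ cells with that vertex on their boundary therefore have total size at most $2wb^{j+1}$. Consequently,
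$$\sum_S|S|\sum_{i\in\partial S}e_i\le\sum_{j=0}^{L-2}2wb^{j+1}\sum_i e_i\,\mathbb 1[\ell(i)\ge j+1].$$
The $e_i$ do not depend on $s$, and $\Pr_s[\ell(i)\ge j+1]=b^{-(j+1)}$. So the right side has expectation $2w(L-1)\mathsf W$. By (3),
$$\mathbb E_s\,\mathsf{CW}^{\tau_s}\le\big(1+6w(L-1)\big)\mathsf W\le6wL\cdot\mathsf W.$$
The claim for MRFs follows from Lemma 1. ∎

*Proof of Theorem 3.* For each $j$, a vertex lies in at most three sets $N(i,j)$. Thus (1) gives $\Phi\le3L\mathsf W$.

Let $S$ be a cell of level $j$, and choose $i\in B_S$. If $j\le L-2$, then $S$ lies strictly between $i-2^j$ and $i+2^j$, its block is $\{i\}$, and $\partial S\subseteq\{i\pm2^j\}$. If $j=L-1$, then $S$ is the root, and its block is one vertex or two vertices at distance $2^j$. In both cases $|S|\le2^{j+1}$ and $K_S\subseteq N(i,j)$.

Distinct cells yield distinct $i$, so (4) gives
$$\mathbb E_s\,\mathsf{CW}^{\tau_s}\le2\sum_{j,i}2^{j+1}\Pr_s[\ell(i)\ge j]\,\delta_{N(i,j)}=4\Phi.\qquad∎$$

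### A.4 Proofs of the Lower Bounds for Schemes

*Proof of Proposition 1.* The root has at most $b+1$ children, so some child $S'$ has size $m\ge(n-b)/(b+1)$. Let $t$ be a vertex of the root block adjacent to $S'$. Under $P$, one fair bit is copied throughout $S'$. Under $Q$, it is copied throughout $S'\cup\{t\}$. All other variables are zero. These are Markov chains with $\mathsf W=1/2$.

In any coupling circuit, sampling the root block determines $Y$. By $(\ast)$, the bit of $X$ is still fair at that point. Also $\Pr[X_t\ne Y_t]=1/2$. The cost is therefore $(m+1)/2$, and $m+1\ge(n+1)/(b+1)$. ∎

For Theorem 2, let $G$ be a tree. A *ray* at $t$ is the vertex set of a path that starts at a neighbor of $t$ and avoids $t$. Fix a distribution $\mu$ on the vertices and a nonempty family $\mathcal F_t$ of rays at each $t$. Draw a tag $T\sim\mu$ and independent fair bits $\xi_F$ for $F\in\mathcal F_T$. Let $P$ and $Q$ be the laws of
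$$X_i=\big(T,(\xi_F)_{F\ni i}\big),\qquad Y_i=\big(T,(\xi_F)_{F\cup\{T\}\ni i}\big).$$
A common pointer with data carried along paths also appears in the testing lower bound of Ben-Eliezer [2019].

These vectors differ only at $T$, and the two supports are disjoint, so $\mathsf W(P,Q)=1$. Both laws are MRFs on $G$. Indeed, the tag and each bit are displayed on connected sets, so membership in the support can be checked on vertices and edges. On the support, the probability depends only on the tag.

Given a scheme and $t\in B_S$, let $U_t$ be the union of the children of $S$ adjacent to $t$. Let $V_t$ be the union of the rays in $\mathcal F_t$ that are contained in $U_t$.

**Lemma 3.** $\mathsf{CW}^\tau(P,Q)\ge\mathbb E_{T\sim\mu}\big[1+|V_T|/2\big]$.

*Proof.* Take any coupling circuit, and let $T,T'$ be the tags of $X,Y$. If $T\ne T'$, the cost is $n\ge1+|V_T|/2$.

Now fix $t\in B_S$, and condition on the values sampled at $S$ and its ancestors. These values determine whether $T=T'=t$. Suppose this holds. Then $X_t\ne Y_t$, and $Y_t$ determines all of $Y$.

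A ray $F\subseteq U_t$ is connected, so it lies in a single child $S'$. Its bit is not displayed in $X_{\partial S'}$. By $(\ast)$ and Lemma 1, that bit of $X$ is conditionally fair. Hence every vertex of $V_t$ disagrees with conditional probability at least $1/2$. Averaging proves the claim. ∎

*Proof of Theorem 2(a).* Let $\mu$ be uniform. Let $\mathcal F_t$ consist of all intervals $[t+1,t+2^j]$ and $[t-2^j,t-1]$, $j\ge0$, that are contained in $[n]$. For each tag $t\ne i$, site $i$ displays at most $\log_2n+1$ bits. For $t=i$ it displays at most twice as many. Hence $q=O(n^2)$.

Each child adjacent to $t$ contains a ray covering at least half of it, so $|V_t|\ge|U_t|/2$. Every non-root cell is adjacent to its parent's block. Lemma 3 therefore gives
$$\mathsf{CW}^\tau\ge\frac1{4n}\Big(n+\sum_t|U_t|\Big)\ge\frac1{4n}\sum_S|S|=\frac1{4n}\sum_i\mathrm{depth}(i),$$
where $\mathrm{depth}(i)$ is the number of cells containing $i$.

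A cell has at most $b+1$ children, so at most $(b+1)^k-1$ vertices have depth at most $k$. The $m$-th smallest depth is therefore at least $\log_{b+1}m$. The depths sum to at least $\log_{b+1}n!\ge\frac n2\log_{b+1}n$. ∎

*Proof of Theorem 2(b).* Let $\Lambda$ be a ball of radius $r$ with $m=(2r+1)D(G)$ vertices. To draw $T$, choose $v,v'$ independently and uniformly from $\Lambda$, then choose a uniform vertex on the path between them. This path has at most $2r+1$ vertices. Let $\mathcal F_t$ contain all rays at $t$. There are $n-1$ of them, and $V_t=U_t$.

Call $t$ *heavy* if $1+|U_t|\ge m/(4b)$. Let $S$ be a lowest cell containing more than $m/2$ vertices of $\Lambda$. The sets $\{t\}\cup U_t$, over the non-heavy $t\in B_S$, cover fewer than $m/4$ vertices. So with probability at least $1/4$, the vertex $v$ lies in $S$ and is uncovered. Fix such a $v$.

**Case 1: $v\in B_S$.** Then $v$ is itself heavy.

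**Case 2: $v$ lies in a child $S'$.** Then every $t\in\partial S'$ is heavy. For $t\in B_S$, this holds because $v\in U_t$ is uncovered. For $t\in\partial S$, it holds because $U_t\supseteq S$. By the choice of $S$, we have $v'\notin S'$ with probability at least $1/2$, and the path then meets $\partial S'$.

Thus $T$ is heavy with probability at least $1/(8(2r+1))$. Lemma 3 gives
$$\mathsf{CW}^\tau\ge\frac12\cdot\frac m{4b}\cdot\frac1{8(2r+1)}=\frac{D(G)}{64b}.\qquad∎$$

### A.5 Proof of the Distortion Lower Bound

*Proof of Theorem 4.* We apply the quotient method of Khot and Naor [2006] to a code whose cosets support Markov chains. Let $n=2^L$, with alphabet $\mathbb F_2^L$.

Let $J$ range over the dyadic intervals of $[n]$ of lengths $2^j$, $1\le j\le L$. For $|J|=2^j$, let $c_J\in(\mathbb F_2^L)^n$ have bit $j$ equal to one on the sites of $J$, and all other bits zero. Define $a_J$ in the same way using only the left half of $J$. Let $H$ be the span of the $c_J$, and let $P_z$ be uniform on $z+H$. Each coset is defined by equations between neighboring sites, so $P_z$ is a Markov chain.

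Every element of $a_J+H$ is nonzero on at least half of $J$. Hence $\mathsf W(P_z,P_{z+a_J})\ge|J|/2$. Let $\zeta_i$ have a uniformly random symbol at site $i$ and zeros elsewhere. Then $\mathsf W(P_z,P_{z+\zeta_i})\le1$.

We claim that every $H$-invariant map $f$ into $\ell_1$ satisfies
$$\sum_J\mathbb E_z\|f(z+a_J)-f(z)\|_1\le2\sum_i\mathbb E_{z,\zeta_i}\|f(z+\zeta_i)-f(z)\|_1, \tag{5}$$
where $z$ is uniform. By summing over coordinates and integrating over thresholds, it suffices to treat $\{0,1\}$-valued $f$. For such $f$, Parseval's identity gives
$$\mathbb E_z|f(z+a)-f(z)|=4\sum_{\chi:\ \chi\cdot a=1}\hat f(\chi)^2,$$
and $\hat f$ is supported on $H^\perp$.

Let $|\chi|$ be the number of sites where $\chi$ is nonzero. If $\chi\in H^\perp$ and $\chi\cdot a_J=1$, then also $\chi\cdot(c_J+a_J)=1$, so the support of $\chi$ meets both halves of $J$. A binary tree with $|\chi|$ leaves has fewer than $|\chi|$ branching nodes, so this happens for at most $|\chi|$ intervals. The left side of (5) is therefore at most $4\sum_\chi|\chi|\hat f(\chi)^2$.

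At each nonzero site of $\chi$ we have $\Pr[\chi\cdot\zeta_i=1]=1/2$, and at other sites this probability is zero. So the right side of (5) equals the same sum, which proves the claim.

Now take an embedding of distortion $\rho$, scaled to be non-contracting, and let $f(z)$ be the image of $P_z$. Then (5) gives $nL/2=\sum_J|J|/2\le2n\rho$, so $\rho\ge L/4$. ∎

### A.6 Proofs of the Extensions

*Proof of Corollary 2.* Let $\tilde P,\tilde Q$ be the hidden chains. By Lemma 1, the modified circuits represent $P$ and $Q$. Replacing indicators by emissions cannot increase the cost of a pair of input nodes, so it cannot increase $\mathsf{CW}$.

Apply $\|v\|_1\le\kappa\|O_iv\|_1$ to one coordinate at a time, summing over the values of the others. This gives $\mathrm{TV}(\tilde P_K,\tilde Q_K)\le\kappa^{|K|}\,\mathrm{TV}(P_K,Q_K)$. Since $\kappa\ge1$, Theorem 3 yields
$$\mathbb E_s\,\mathsf{CW}\le4\Phi(\tilde P,\tilde Q)\le4\kappa^3\Phi(P,Q)\le12\kappa^3L\cdot\mathsf W(P,Q).\qquad∎$$

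The next two arguments use one more inequality. Let $\Pi,\Pi'$ be the transition kernels of Markov chains $P,Q$ from site $i$ to a later site $i'$. The triangle inequality through $Q_i\otimes\Pi'$ gives
$$\sum_aP_i(a)\,\mathrm{TV}\big(\Pi(a,\cdot),\Pi'(a,\cdot)\big)=\mathrm{TV}(P_i\otimes\Pi,\,P_i\otimes\Pi')\le\delta_{\{i,i'\}}+\delta_{\{i\}}. \tag{6}$$

*Proof of Corollary 3.* Summing (1) over translates gives $(n-2^{j+1})\Delta_j\le3\mathsf W(P_{[n]},Q_{[n]})$, which proves the lower bound.

For the upper bound, take $n\equiv1\pmod{2^k}$. Use the scheme that samples the *anchors* $1,1+2^k,\dots,n$ from left to right and bisects the gaps between them. Couple each anchor maximally given the previous pair, and let $\epsilon_t$ be the probability of disagreement at anchor $t$. Then $\epsilon_0\le\Delta_{k-1}$. By (6) and the assumption on $Q$,
$$\epsilon_{t+1}\le2\Delta_{k-1}+\epsilon_t/2.$$
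Hence $\epsilon_t\le4\Delta_{k-1}$ for every $t$.

Inside the gaps, use the weights that give (4). For each $j<k$, the cells of size $2^{j+1}-1$ in one gap have total size below $2^k$ and satisfy $\delta_{K_S}=\Delta_j$. With probability at most $8\Delta_{k-1}$, one of the gap's two anchors disagrees, and we charge $2^k$ for the gap and its left anchor. Otherwise we apply (2). The expected cost of these $2^k$ sites is at most
$$2^k\Big(8\Delta_{k-1}+2\sum_{j<k}\Delta_j\Big).$$
Summing over the gaps, dividing by $n$ and letting $n\to\infty$ completes the proof. ∎

*The marginal relaxation.* A feasible point of the relaxation consists of couplings of the selected pair marginals that are consistent on single sites. Its objective is $\sum_ie'_i$, where $e'_i$ is the probability of disagreement at site $i$. Thus $\delta_{\{i\}}\le e'_i$, and $\delta_{\{i,i'\}}\le e'_i+e'_{i'}$ for every selected pair.

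For a triple $l<i<r$ of the form $N(i,j)$, the Markov property and (6) give
$$\delta_{\{l,i,r\}}\le\delta_{\{l,i\}}+\delta_{\{i,r\}}+\delta_{\{i\}}\le e'_l+3e'_i+e'_r.$$
The truncated sets $N(i,j)$ satisfy the same bound with the missing terms dropped. Hence $\mathsf W\le4\Phi\le20L\sum_ie'_i$. ∎

### A.7 Proof of the Learning Guarantee

*Proof of Theorem 5.* Every Markov chain $P$ satisfies $P^{\tau_s}=P$, so $\mathsf W(R^{\tau_s},P)\le\mathsf{CW}^{\tau_s}(R,P)$. By Theorem 1, the expectation of the right side is at most $6L\cdot\mathsf W(R,P)$. The triangle inequality gives the first claim.

For the second claim, let $\hat P$ be the empirical distribution before corruption. Matching each sample with its altered copy gives $\mathsf W(R,\hat P)\le\eta n$. By Theorem 3 and the triangle inequality for $\Phi$,
$$\mathbb E_s\,\mathsf W(R^{\tau_s},P)\le4\Phi(R,\hat P)+4\Phi(\hat P,P)\le12L\eta n+4\Phi(\hat P,P).$$
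Each of the $nL$ terms of $\Phi(\hat P,P)$ compares a distribution $p$ on at most $q^3$ points with its empirical version. Its expectation is at most $\frac12\sum_a\sqrt{p(a)/M}\le\frac12\sqrt{q^3/M}$. Summing these bounds and dividing by $n$ proves the claim. ∎
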